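\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[boxed]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newlist{parts}{enumerate}{1}
\setlist[parts,1]{label=\alph*.}
\DeclareMathOperator{\Ch}{Ch}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ser}{\mathrm{Serial}}

\title{Strategyproof Matching with Overlapping Diversity Requirements:\\
Nearly Tight Bounds for a Fixed Number of Programs and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matching with maximum quotas and soft minimum targets, as used for the
Israeli ``Mechinot'' gap-year programs. Gonczarowski, Kovalio, Nisan, and Romm
obtained stability and strategyproofness when populations are laminar and those
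with targets form disjoint chains. We remove both assumptions, at a nearly optimal
cost in stability. Fix the number of programs and the number of constraints per
program. For arbitrary populations, we give a randomized mechanism that is
strategyproof for the $n$ candidates under every realization of its randomness,
never violates a quota, and leaves $O(\sqrt{n\log n})$ candidates in blocking pairs
in expectation, at every preference profile. Already with six programs and two
quotas per program, every quota-respecting mechanism that is strategyproof in the
stochastic-dominance sense leaves $\Omega(\sqrt n)$ such candidates in expectation
at some profile, and every deterministic one leaves $\Omega(n)$. We also observe
that for laminar populations, under the choice function that counts unmet targets,
the chain assumption can be dropped at no cost.
\end{abstract}

\section{Background}

Since 2018, admission to many of Israel's Pre-Military Academies (PMAs, or
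``Mechinot'') has been decided by a centralized match, designed by
\citet*{gknr2019}, henceforth GKNR. A PMA cares about the makeup of its class as
well as about each individual in it. It therefore reports a ranking of the
candidates together with a list of \emph{populations}, each with a maximum quota, a
minimum target, or both. A greedy procedure turns this report into a choice
function, and the match is computed by a variant of the Deferred Acceptance (DA)
algorithm of \citet{gs1962}.

The main theorem of GKNR (their Theorem~2) concerns the procedure that promotes a
candidate by the number of unmet targets that she helps to meet. It says that DA is
stable and strategyproof for the candidates under two assumptions on each PMA. The
populations must be \emph{laminar}, meaning that any two are nested or disjoint,
and the populations with targets must form a union of pairwise-disjoint chains. As
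GKNR stress, actual reports satisfy neither assumption: gender, region, and
religiosity all cut across one another. A stable matching may then fail to exist.
For this case they rule out two specific manipulations of DA, and assess stability
empirically, by counting blocking pairs and the candidates involved in them.

We ask what can be proved with no assumption on how the populations overlap. We
insist on exact strategyproofness and on the reported quotas, and we measure
instability as GKNR do. For $n$ candidates, and with the number of PMAs and of
constraints per PMA held fixed, the smallest number of blocking candidates that a
strategyproof mechanism can guarantee is as follows.\footnote{The lower bounds need
six PMAs and two quotas per PMA. The first row is for the procedure of GKNR's
Theorem~2. The other rows also hold for the procedure that they ran in 2018.}
\begin{center}
\begin{tabular}{lll}
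Populations & Mechanism & Blocking candidates\\ \hline
laminar, with any targets & DA & $0$\\
arbitrary & deterministic & $\Theta(n)$\\
arbitrary & randomized & $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, in expectation\\ \hline
\end{tabular}
\end{center}
The first row strengthens GKNR's theorem as it stands, and follows quickly from
known tools once the right connection is made. Our main contribution is the other
two rows, and above all the mechanism of Theorem~\ref{general}.

\section{The Preference Language}\label{language}

There is a set $\cC$ of $n\ge2$ candidates, and there are $M$ PMAs. The
\emph{preference report} of a PMA $m$ consists of a strict ranking of a set
$\cC_m\subseteq\cC$ of acceptable candidates, and of at most $d$
\emph{constraints}, where $d\ge1$. A constraint $j$ has a population
$P_j\subseteq\cC_m$ and an integer bound $w_j\ge0$, and is either a \emph{quota} or
a \emph{target}.\footnote{An overall capacity is a quota on $\cC_m$. A population
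with both a quota and a target contributes two constraints. Ties in rankings are
broken in advance.} The constraints \emph{of} a candidate are those whose
populations contain her. A set $S\subseteq\cC_m$ is \emph{feasible} if
$|S\cap P_j|\le w_j$ for every quota $j$.

The choice $\Ch_m(C)$ from a set $C$ is built one candidate at a time. A constraint
$j$ is \emph{open} while fewer than $w_j$ members of $P_j$ have been accepted, and
is \emph{closed} afterward. The \emph{promotion} of a candidate is $g(v)$, where
$v$ is the set of her open constraints. Here the \emph{promotion rule} $g$ takes
values in $\{0,\dots,d\}$, depends only on the targets in $v$, and is nondecreasing
under inclusion. It may differ between PMAs. The PMA repeatedly considers the
candidate of highest promotion among the members of $C\cap\cC_m$ not yet
considered, breaking ties by its ranking, and accepts her if and only if all of her
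quotas are open.

Algorithm~2 of GKNR is the \emph{counting rule}, in which $g(v)$ is the number of
targets in $v$. Their Algorithm~1, used in 2018, has $g(v)=1$ if $v$ contains a
target and $g(v)=0$ otherwise. The lower promotion given to gender targets from
2019 onward is also of our form.\footnote{The ``0-priority'' candidates introduced
in 2019, who may override quotas, are outside our model.}

Exact guarantees for such preferences have relied on structure. Examples are
disjoint populations \citep{hyy2013}, laminar quotas \citep{huang2010}, and, more
generally, preferences represented by $M^\natural$-concave functions
\citep{kty2018}. \citet{sy2022} accommodate overlapping targets by counting each
candidate toward only one of them, whereas here she counts toward all of her
populations. For greedy choice under general upper bounds, \citet{ey2026} show that
their cumulative-offer mechanism is robustly strategyproof at every ranking exactly
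when the feasible sets form a matroid. Two crossing quotas can already violate this
condition.

Without such structure, the literature turns to approximation. \citet{nv2018,nv2019}
and \citet{csaji2025} restore the existence of stable matchings by perturbing the
constraints. \citet{ckk2019} allow general complementarities and, under convexity
and continuity assumptions, obtain stable matchings in a continuum economy and
approximately stable ones in large finite economies. On the side of incentives, the
closest work that we know of is by \citet{kmrw2015}, who compute admission cutoffs
with differential privacy. Like us, they allow worst-case preferences. Their schools
have plain capacities, their mechanism is approximately truthful, and their notion
of stability disregards pairs that block through a few empty seats. Exact incentives
with vanishing error are obtained by \citet{nst2012} for insensitive social
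objectives, at a rate similar to ours, and by \citet{hashimoto2018} for large
assignment markets. \citet{sunyokoo2026} obtain strategyproofness under
distributional constraints by computing each student's menu without her report, and
evaluate stability experimentally.

Our requirements differ in that we change no constraint and disregard no blocking
pair. This is demanding, since a single empty seat, or a target missed by one, can
make a constant fraction of all candidates block. Clearing the market approximately
is therefore not enough. We are not aware of an earlier sublinear worst-case bound
on the number of blocking candidates for a strategyproof mechanism with arbitrary
populations.

\section{Laminar Populations and Theoretical Barriers}\label{barriers-section}

We first complete the model. Each candidate submits a strictly ordered list of
PMAs, and prefers being unassigned to any PMA that is not on her true list. A
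matching $\mu$ is \emph{individually rational} if every assigned candidate lists her
PMA and every set $\mu(m)$ is feasible (equivalently, $\Ch_m(\mu(m))=\mu(m)$). A
candidate $c$ \emph{blocks} with $m$ if she prefers $m$ to her assignment and
$c\in\Ch_m(\mu(m)\cup\{c\})$. She is a \emph{blocking candidate} if she blocks with
some PMA.\footnote{The number of blocking pairs is at least the number of blocking
candidates and at most $M$ times that number, so for fixed $M$ our asymptotic bounds
hold for both.} A matching is \emph{stable} if it is individually rational and no
candidate blocks.

The reports of the PMAs are fixed. A \emph{mechanism} maps each profile $R$ of
candidates' lists to an individually rational matching, or to a lottery over such
matchings. A deterministic mechanism is \emph{strategyproof} if no candidate can
ever gain by misreporting. A randomized mechanism is \emph{universally
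strategyproof} if it is a lottery, independent of $R$, over deterministic
strategyproof mechanisms. It is \emph{SD-strategyproof} (for stochastic dominance)
if, for every $t$ and whatever the others report, truthfulness maximizes a
candidate's probability of getting one of the first $t$ PMAs on her true list. Our
mechanism has the first property, and our lower bounds assume only the second,
which is weaker.

We begin by removing the chain assumption from GKNR's theorem.

\begin{theorem}\label{laminar}
Suppose that every PMA uses the counting rule and has laminar populations. Then,
whichever populations have targets, candidate-proposing DA produces a stable
matching and is strategyproof.
\end{theorem}

All proofs are in Appendix~\ref{proofs}. The point of this one is that the counting
rule is the greedy algorithm for a laminar concave function. Such functions are
$M^\natural$-concave \citep{murota2003}, which places the market in the framework of
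\citet{kty2018}. We claim only this identification, and include the standard
exchange argument for completeness.

Once populations may cross, every strategyproof mechanism must sometimes be far
from stable, even if there are no targets, so that all promotion rules coincide.

\begin{theorem}\label{barriers}
Let $n\ge49$ and $k=\lfloor n/49\rfloor$. There are reports for six PMAs, each with
at most two quotas and no targets, for which the following hold.\footnote{Three of
these PMAs have no overall capacity. Giving them a capacity of $n$ changes nothing.}
\begin{parts}
\item Every deterministic strategyproof mechanism leaves at least $k/3$ blocking
candidates at some profile.
\item For every integer $b$ with $1\le b\le\sqrt k/1000$, every SD-strategyproof
mechanism has a profile at which it leaves more than $b$ blocking candidates with
probability at least $1/(5000b)$.
\item If $k\ge10^6$, then every SD-strategyproof mechanism has a profile at which
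the expected number of blocking candidates is at least $\sqrt k/10^4$.
\end{parts}
\end{theorem}

The construction uses the sensitivity of stable matchings to a slight imbalance
between supply and demand \citep[cf.][]{akl2017}. Two PMAs with opposed preferences
act as a switch, which flips when the number of certain applicants passes $k$.
Crossing quotas let a switch \emph{free} a linear number of seats elsewhere. We
connect two switches so that two groups of candidates are admitted when slightly
more than half of each group submits one list, and are rejected when slightly fewer
than half do. We then move between these profiles one candidate at a time.
Strategyproofness prevents the candidate who changes her list from losing her
admission, and approximate stability ties the rest of her group to her.

\section{Dealing with General Populations}\label{general-section}

Our main theorem matches the randomized bounds of Theorem~\ref{barriers} up to
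logarithmic factors, when $M$ and $d$ are fixed.

\begin{theorem}\label{general}
Let there be $M$ PMAs with at most $d$ constraints each, and with arbitrary
populations, bounds, rankings, and promotion rules. Put
$\Gamma=200\,M^3\,32^d\ln(n+1)$. For every $\delta\in(0,1]$ there is a universally
strategyproof mechanism, always individually rational, that at every profile leaves
at most $\Gamma/\delta$ blocking candidates with probability at least $1-\delta$.
For $\delta=\min\{1,\sqrt{\Gamma/n}\}$, the expected number of blocking candidates
is at most $2\sqrt{\Gamma n}$.
\end{theorem}

For example, for fixed $M$ and $d$, taking $\delta=0.01$ gives a strategyproof
mechanism under which, with probability $99\%$, only $O(\log n)$ candidates block.

The mechanism is built from \emph{plans}. A plan for a PMA announces the point of
the greedy procedure at which each constraint will close. These deadlines play the
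role that cutoffs play in \citet{al2016}. They determine who is eligible, and they
divide the eligible candidates into at most $2^d$ \emph{cells}. The plan also gives
each cell a number of seats. The key property is that if every cell is filled
exactly, \emph{no matter by which of its members}, then no ineligible candidate
blocks. So, given a \emph{market plan} $\pi$, which has one plan for each PMA, we may
hand out the seats by serial dictatorship. We denote this mechanism by $\Ser_\pi$.

The main step is to show that every profile has a market plan in which each cell
with seats is oversubscribed by at least a prescribed number $\alpha$, while the
total oversubscription is $O(\alpha)$ for fixed $M$ and $d$. Such a plan keeps
working if any $\alpha$ candidates change their lists. We find it in two stages.
A fixed-point argument first overbooks every PMA by a larger multiple of $\alpha$.
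Each PMA then runs its greedy procedure on its applicants, setting aside the first
$\alpha$ members of every cell. Both stages rest on a weak replacement for
substitutability that holds for all populations: one additional applicant changes
the chosen set by at most $2^d$ candidates.

It remains to select a plan without creating incentives to lie.
Algorithm~\ref{mechanism} scores each plan by its \emph{margin}, which measures how
safely it meets the conditions above, plus a random bonus. Each candidate is served
according to the plan that wins when her own list is ignored, provided that it wins
clearly enough that her list could not change the winner. This selection step adapts
known ideas: consensus estimates and cross-checking \citep{gh2003,hh2013}, noisy
maximization and stability testing from differential privacy \citep{mt2007,dl2009},
and exponential shifts \citep{mpx2013}.

\begin{algorithm}[t]
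\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A profile $R$ and a parameter $\delta$}
\Output{An individually rational matching}
\ForEach{market plan $\pi$}{
draw an independent exponential bonus $\xi_\pi$ with mean $8/\delta$\;}
\ForEach{candidate $c$}{
$R^{-c}\leftarrow$ the profile $R$ with the list of $c$ replaced by the empty list\;
give each market plan $\pi$ the score $\sigma(\pi,R^{-c})+\xi_\pi$\;
\eIf{the score of some $\pi$ exceeds every other score by more than $2$}{
give $c$ her assignment in $\Ser_\pi(R)$\;}{
leave $c$ unassigned\;}}
\caption{The mechanism of Theorem~\ref{general}. The margin $\sigma$ is defined in
\eqref{margin}.}\label{mechanism}
\end{algorithm}

\section{Scope of the Guarantee}

The factor $\Gamma$ grows exponentially with the number of constraints. This cannot
be avoided, even if incentives are ignored.

\begin{theorem}\label{exponential}
For every even $r\ge2$ there is a market with two PMAs, at most $4r+3$ quotas per
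PMA, no targets, and $(4r+6)2^r$ candidates, in which every individually rational
matching has more than $2^{r-2}$ blocking candidates.
\end{theorem}

In particular, $32^d$ cannot be replaced by $2^{o(d)}$ in Theorem~\ref{general}. The
growth with $n$, in contrast, is due to incentives alone. Lemmas~\ref{serial}
and~\ref{robust} below, with $\alpha=M2^d$, show that an individually rational
matching with at most $5M^332^d$ blocking candidates always exists.

Theorem~\ref{general} is a result about markets with many candidates relative to
the number of programs and constraints. At the size of the Israeli match its bound
is vacuous, and we do not propose it as a replacement for the system in use.
Algorithm~\ref{mechanism} enumerates all market plans and uses $n^{O(M2^d)}$
arithmetic operations, which is polynomial for fixed $M$ and $d$. We leave open the
best dependence on $M$, and the factor of $\sqrt{\log n}$ between our upper and lower
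bounds on the expectation.

\appendix

\section{Proofs}\label{proofs}

We write $S+c$ and $S-c$ for $S\cup\{c\}$ and $S\setminus\{c\}$, and we drop the
subscript of $\Ch_m$ when the PMA is fixed.

\subsection{Laminar Populations}

\begin{proof}[Proof of Theorem~\ref{laminar}]
By \citet{hm2005} and \citet{as2013}, DA is stable and strategyproof if every choice
function satisfies three conditions for all $c\in C$: $\Ch(C)-c\subseteq\Ch(C-c)$
(substitutability); $|\Ch(C-c)|\le|\Ch(C)|$ (the law of aggregate demand); and
$\Ch(C-c)=\Ch(C)$ whenever $c\notin\Ch(C)$ (irrelevance of rejected contracts). Fix
a PMA, number its ranks $1,2,\dots$, and for feasible $S$ let
\[
f(S)=\sum_{\text{targets }j}\min\{|S\cap P_j|,w_j\}+\sum_{c\in S}2^{-\operatorname{rank}(c)}.
\]
Distinct sets have distinct values, since the fractional parts differ.

We claim that for feasible $S,T$ and $c\in S\setminus T$ there is $e$, either a
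member of $T\setminus S$ or ``nobody,'' such that $S-c+e$ and $T+c-e$ are feasible and
\begin{equation}\label{exchange}
f(S-c+e)+f(T+c-e)\ge f(S)+f(T).
\end{equation}
Add all singletons to the laminar family, and call $|S\cap P|-|T\cap P|$ the surplus
of $P$. If every set of the family that contains $c$ has positive surplus, let $e$
be nobody. Otherwise, let $P$ be the smallest one that does not. Its children (its
maximal proper subsets in the family) partition it. The child containing $c$ has
positive surplus, so another child has negative surplus. Descend from that child
through children of negative surplus to a singleton $\{e\}$. In both cases, every
population containing $c$ but not $e$ has positive surplus, and every population
containing $e$ but not $c$ has negative surplus. So in each population the exchange
either keeps both counts or moves one unit from the larger count to the smaller.
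This preserves feasibility, and gives \eqref{exchange} by the concavity of
$t\mapsto\min\{t,w_j\}$.

Next, let $T$ maximize $f$ among the feasible subsets of $C$. We show that
$\Ch(C)=T$. A rejected candidate never becomes a feasible addition again, so each
candidate accepted by the counting rule is the feasible addition that increases $f$
the most. Suppose that $c$ is the first accepted candidate outside $T$, and that
$S\subseteq T$ was accepted before her. Apply \eqref{exchange} to $S+c$, $T$, and
$c$. Since $f(S+e)<f(S+c)$, we get $f(T+c-e)>f(T)$, a contradiction. Hence
$\Ch(C)\subseteq T$, and equality holds because $\Ch(C)$ is a maximal feasible subset
of $C$.

Irrelevance of rejected contracts follows. If $c\in S=\Ch(C)$, apply
\eqref{exchange} with $T=\Ch(C-c)$. As $T+c-e\subseteq C$, we have
$f(T+c-e)\le f(S)$, so $f(S-c+e)\ge f(T)$. As $S-c+e\subseteq C-c$, this forces
$T=S-c+e$, which gives the other two conditions.
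\end{proof}

\subsection{The Barriers}

Without targets, the choice function makes a single pass down the ranking. So in an
individually rational matching the following holds, and we use it throughout.
\begin{itemize}
\item[$(*)$] If $c\in\cC_m$ prefers $m$ to her assignment and does not block, then
some quota of $c$ at $m$ is filled entirely by candidates whom $m$ ranks above $c$.
\end{itemize}

The market has groups $V_1,V_2$ of $2k$ \emph{voters} each, groups
$U_1,U_1',U_2,U_2'$ of size $9k$ each, and groups $F_1,F_2,F_3$ of size $3k$ each.
Write $F=F_1\cup F_2\cup F_3$. The other $n-49k$ candidates have empty lists. Each
group has a fixed internal order, used by all PMAs. The reports are as follows, for
$i=1,2$.
\begin{center}
\begin{tabular}{lll}
PMA & Ranking & Quotas\\ \hline
$A_1$ & $F_2\succ V_1\succ U_1'\succ U_1$ & $2k$ on $F_2\cup V_1$;\quad $10k$ on $V_1\cup U_1'\cup U_1$\\
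$A_2$ & $V_2\succ U_2'\succ U_2$ & $10k$ on $V_2\cup U_2'\cup U_2$\\
$B_i$ & $U_i\succ U_i'\succ F_1\succ F_2\succ F_3$ & $9k$ on $U_i\cup U_i'$;\quad $9k$ on $U_i'\cup F$\\
$X_1$ & $F_1\succ V_1$ & $2k$ on $F_1\cup V_1$\\
$X_2$ & $F_3\succ V_2$ & $2k$ on $F_3\cup V_2$\\ \hline
\end{tabular}
\end{center}
Let $(G_1,G_2,G_3)=(X_1,A_1,X_2)$. The lists of the groups other than the voters are
\[
U_i:\ A_i\succ B_i,\qquad U_i':\ B_i\succ A_i,\qquad F_j:\ B_1\succ B_2\succ G_j.
\]
Each voter is either \emph{on} or \emph{off}, with the following lists.
\begin{center}
\begin{tabular}{llll}
 & On & Off & She \emph{wins} if assigned to\\ \hline
$V_1$ & $A_1\succ X_1$ & $X_1\succ A_1$ & $A_1$ or $X_1$\\
$V_2$ & $X_2\succ A_2$ & $X_2$ & $X_2$\\ \hline
\end{tabular}
\end{center}
Winning means getting a PMA on the off list. Hence, under an SD-strategyproof
mechanism, \emph{switching a voter from on to off does not lower her probability of
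winning}. Let $\ell_i$ be the number of on voters in $V_i$.

\begin{lemma}\label{circuit}
Consider an individually rational matching with at most $b$ blocking candidates,
where $3b<k$.
\begin{parts}
\item If $\ell_1>k+3b$, and either $\ell_2>k+3b$ or some member of $V_2$ wins, then
all but at most $b$ members of $V_2$ win.
\item If some member of $V_2$ wins, then all but at most $b$ members of $V_1$ win.
\item If $\ell_2<k$ and some member of $V_1$ wins, then at least $k-b$ on voters of
$V_1$ win.
\end{parts}
\end{lemma}

\begin{proof}
Let $s_i$ be the number of voters at $A_i$. Call a member of $F$ \emph{parked} if
she is at $B_1$ or $B_2$, and say that $F_j$ is \emph{away} if at most $b$ of its
members are not parked. We establish four facts.

\textbf{(1) If $s_i<k$, then $B_i$ holds at most $b$ members of $F$.}
Let $z$ members of $U_i$ be at $B_i$, and let $z'$ members of $U_i'$ be at $A_i$. A
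member of $U_i'$ has fewer than $9k$ members of $U_i'\cup F$ above her at $B_i$. So
if she is not at $B_i$ and does not block, the quota on $U_i\cup U_i'$ is filled.
Therefore at most $\max\{b,z\}$ members of $U_i'$ are not at $B_i$. If $z>b$, then
some member of $U_i$ at $B_i$ does not block, so the quota of $10k$ at $A_i$ is
filled and $10k\le s_i+z'+(9k-z)$. This gives $z'>z=\max\{b,z\}$, a contradiction.
Thus $z\le b$, so $B_i$ holds at least $9k-b$ members of $U_i'$ and at most $b$
members of $F$.

\textbf{(2) If $s_i>k+2b$, then $F_1,F_2,F_3$ are all away.}
Let $u$ members of $U_i$ be at $A_i$, and let $u'$ members of $U_i'$ be at $B_i$.
Every unassigned member of $U_i$ blocks with $B_i$. So $B_i$ holds at least $9k-u-b$
members of $U_i$, and $u'\le u+b$. If $u>0$, then every unassigned member of $U_i'$
blocks with $A_i$. The quota of $10k$ at $A_i$ then holds at least
$s_i+(9k-u'-b)+u\ge s_i+9k-2b>10k$ candidates, which is impossible. Thus $u=0$ and
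$u'\le b$. Now either every unparked member of $F$ blocks, or the quota on
$U_i'\cup F$ is filled. In both cases at most $b$ members of $F$ are unparked.

\textbf{(3) If a voter is at $G_j$, then at least $k-b$ members of $F_j$ are parked,
and $F_{j'}$ is away for all $j'<j$.}
Every unassigned member of $F_j$ blocks with $G_j$, which holds at most $2k$ of the
$3k$ members. So at least $k-b>0$ are parked. Every unparked member of $F_{j'}$
blocks with a PMA $B_i$ that holds one of them.

\textbf{(4) If $F_j$ is away, then at most $b$ voters prefer $G_j$ to their
assignments.}
This is clear if all such voters block. If one does not, then the quota of $2k$ at
$G_j$ is filled, since the other quota of $A_1$ cannot be filled by candidates above
a voter. Then at least $2k-b$ of the $2k$ voters who list $G_j$ are assigned to it.

For Part~a, we first show that $F_2$ is away. If some member of $V_2$ wins, this
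follows from (3). Otherwise, every on voter of $V_2$ who is not at $A_2$ blocks with
it, so $s_2\ge\ell_2-b>k+2b$ and (2) applies. Now (4) gives
$s_1\ge\ell_1-b>k+2b$. So $F_3$ is away by (2), and (4) gives the claim.

For Part~b, $F_1$ is away by (3), and (4) applies to $X_1$.

For Part~c, at least $k-b>2b$ members of $F$ are parked by (3). Since
$s_2\le\ell_2<k$, fact (1) forces $s_1\ge k$. So $F_1$ is away by (3), and by (4) at
most $b$ of the voters at $A_1$ are off.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{barriers}]
\textbf{Part a.} Suppose that a deterministic strategyproof mechanism always leaves
at most $b=\lceil k/3\rceil-1$ blocking candidates. Start with all voters on. By
Lemma~\ref{circuit}(a), all but at most $b$ members of $V_2$ win. While
$\ell_2\ge k$, switch off a winning on voter of $V_2$. She still wins, so
Lemma~\ref{circuit}(a) continues to apply. We reach a profile with $\ell_2=k-1$ at
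which some member of $V_2$ wins, and by Lemma~\ref{circuit}(b) so does some member of
$V_1$. By Lemma~\ref{circuit}(c), some on voter of $V_1$ wins. Switch her off. She
still wins, so Lemma~\ref{circuit}(c) supplies another winning on voter, and so on
without end. This is impossible, as $V_1$ is finite.

\textbf{Parts b and c.} Fix an SD-strategyproof mechanism and an integer
$1\le b\le\sqrt k/1000$. Let $\beta$ denote the number of blocking candidates. Let
$\varepsilon$ and $E$ be the maxima of $\Pr[\beta>b]$ and of $\mathbb E[\beta]$ over
the profiles above. Given $\ell_1,\ell_2\in[k/2,3k/2]$, choose the two sets of on
voters independently and uniformly with these sizes, and let $p_i(\ell_1,\ell_2)$ be
the expected fraction of $V_i$ that wins. We claim that within this range, lowering
$\ell_i$ by one lowers $p_i$ by at most
\[
\eta=4(4\sqrt k+E)/k.
\]

Let $L\subseteq V_i$ be the set of on voters and let $J_t$ consist of the first $t$
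members of $V_i$. Put $Y_t=|L\cap J_t|-t\ell_i/(2k)$ and $\Delta=\max_t|Y_t|$. For
$t<2k$ we have $\mathbb E[Y_{t+1}\mid Y_0,\dots,Y_t]=Y_t-Y_t/(2k-t)$, so
$Y_t/(2k-t)$ is a martingale for $t\le k$. The hypergeometric variance of $Y_k$ is at
most $k/4$. Doob's $L^2$ inequality thus gives
$\mathbb E\max_{t\le k}|Y_t|\le2k\cdot2\cdot(\sqrt k/2)/k=2\sqrt k$. Reversing the
order gives the same bound for $t\ge k$, so $\mathbb E\Delta\le4\sqrt k$.

Let $W$ be the set of winners in $V_i$, and let $J$ be the shortest initial segment
of $V_i$ that contains $W$. By $(*)$, every member of $J\setminus W$ blocks with the
PMA of the last winner. So $|J\setminus W|\le\beta$, and both for $L'=L$ and for
$L'=V_i\setminus L$,
\[
\left|\frac{|W\cap L'|}{|L'|}-\frac{|W|}{2k}\right|
\le\frac{\Delta+\beta}{|L'|}\le\frac{2(\Delta+\beta)}{k}.
\]
Hence a uniformly random on voter and a uniformly random off voter each win with
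probability within $\eta/2$ of $p_i$. Switching off a uniformly random on voter
produces a uniformly random set of $\ell_i-1$ on voters, together with a uniformly
random off voter. Her probability of winning does not fall, which proves the claim.

Write $\ell^\pm=k\pm4b$. The three parts of Lemma~\ref{circuit} give, respectively,
\begin{gather*}
p_2(\ell^+,\ell^+)\ge1-\varepsilon-\frac b{2k},\qquad
p_1(\ell^+,\ell^-)\ge p_2(\ell^+,\ell^-)-\varepsilon-\frac b{2k},\\
p_1(\ell^-,\ell^-)\le\varepsilon.
\end{gather*}
We link these by $8b$ steps in $\ell_2$ followed by $8b$ steps in $\ell_1$, and obtain
$1\le3\varepsilon+b/k+16b\eta$. Since $b/k+256b/\sqrt k\le0.3$,
\begin{equation}\label{tradeoff}
3\varepsilon+64bE/k\ge0.7.
\end{equation}
For Part~b, substitute $E\le b+49k\varepsilon$ into \eqref{tradeoff}. This gives
$3139\,b\varepsilon\ge0.69$, so $\varepsilon\ge1/(5000b)$. For Part~c, take
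$b=\lfloor\sqrt k/1000\rfloor\ge\sqrt k/2000$ and substitute Markov's inequality
$\varepsilon\le E/b$. This gives $6001E/\sqrt k\ge0.7$, so $E\ge\sqrt k/10^4$.
\end{proof}

\subsection{General Populations}

Put $q=2^d$ and $K=Mq$. To compare runs of a choice function on different inputs, we
put them on a common clock, as GKNR do in their proof. The PMA makes passes
$i=d,d-1,\dots,0$, each going down its whole ranking. A \emph{step} is a pair $(i,c)$
with $c\in\cC_m$, and we number the steps $1,\dots,(d+1)|\cC_m|$ in this order. At
step $(i,c)$, candidate $c$ is considered if she is in the input, has not been
considered yet, and has promotion at least $i$.

This computes $\Ch_m$. Indeed, promotions never rise. So at step $(i,c)$, every
unconsidered candidate of the input has promotion at most $i$, and those ranked
above $c$ have promotion less than $i$. By the end of pass $0$ everyone has been
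considered.

\begin{lemma}\label{sensitivity}
For all sets $C,C'$ of candidates,
$|\Ch(C)\mathbin\triangle\Ch(C')|\le q\,|C\mathbin\triangle C'|$.
\end{lemma}

\begin{proof}
Let $h=|C\mathbin\triangle C'|$, and follow the two runs together. Call
$c\in C\cap C'$ \emph{discordant at step $t$} if one run accepts her at step
$t=(i,c)$ and the other has not accepted her by the end of that step. In this case
some constraint of $c$ is, just before step $t$, open in the accepting run and
closed in the other. To see this, suppose first that the other run has considered
$c$ by the end of step $t$. Then it rejected her because of a closed quota, and that
quota is open in the accepting run. Otherwise, her promotion is below $i$ in the
other run and at least $i$ in the accepting run, and the monotonicity of $g$ yields
such a target. Charge $c$ to one such constraint.

For each constraint $j$ that is charged, let $N_j$ be the number of its charges, and
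let $t_j$ be the first step at the end of which it is closed in either run. Number
these constraints $1,\dots,r$ in nondecreasing order of $t_j$. Every candidate
charged to $j$ is a member of $P_j$ who is accepted after step $t_j$, in the run in
which $j$ did not close at $t_j$, and while $j$ is still open there. So $N_j$ is at
most the shortfall of $j$ in that run at the end of step $t_j$. This shortfall is at
most the size of the symmetric difference of the two accepted sets at that time.
Each member of that difference lies in $C\mathbin\triangle C'$, or is discordant at a
step $t\le t_j$ and hence charged to some $j'$ with $t_{j'}<t_j$. Therefore
$N_j\le h+\sum_{j'<j}N_{j'}$, and by induction $h+\sum_{j\le r}N_j\le2^rh\le qh$.
Every member of $\Ch(C)\mathbin\triangle\Ch(C')$ is counted in this sum.
\end{proof}

A \emph{plan} for $m$ consists of a \emph{deadline}
$a_j\in\{0,1,\dots,(d+1)|\cC_m|,\infty\}$ for each constraint $j$, and a number of
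\emph{seats} $x_v\in\{0,\dots,n\}$ for each set $v$ of constraints, such that
\begin{equation}\label{plan}
\sum_{v\ni j}x_v\le w_j\quad\text{for every $j$, with equality if $a_j<\infty$.}
\end{equation}
For $c\in\cC_m$ and a step $t$, let $v(c,t)=\{j: c\in P_j,\ t\le a_j\}$. Let $\tau(c)$
be the first step of the form $t=(i,c)$ with $g(v(c,t))\ge i$. It exists because
$i=0$ qualifies. The \emph{class} of $c$ is $v(c)=v(c,\tau(c))$. She is
\emph{eligible} if $v(c)$ contains all of her quotas. Candidates outside $\cC_m$ are
ineligible. None of these notions depends on the candidates' lists. The \emph{type}
of $c\in\cC_m$ is the set of all of her constraints.

\begin{lemma}\label{certificate}
Fix a plan for $m$.
\begin{parts}
\item If $c'$ is eligible, then so is every higher-ranked candidate $c$ of the same type.
\item A set of eligible candidates with at most $x_v$ members of each class $v$ is feasible.
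\item If $S$ is a set of eligible candidates with exactly $x_v$ members of each class
$v$, and $c$ is ineligible, then $c\notin\Ch(S+c)$.
\end{parts}
\end{lemma}

\begin{proof}
For Part~a, let $\tau(c')=(i,c')$. The step $t=(i,c)$ comes earlier, so
$v(c,t)\supseteq v(c')$ and $g(v(c,t))\ge i$. Thus $\tau(c)\le t$ and
$v(c)\supseteq v(c')$. Part~b follows from \eqref{plan}, since a quota $j$ belongs to
the class of every eligible member of $P_j$.

For Part~c we may assume that $c\in\cC_m$. Consider the run on $S+c$. We show by
induction that just before each step $t$, the accepted set is
$\{s\in S:\tau(s)<t\}$, and no other member of $S$ has been considered. Assume this
for $t=(i,e)$. Every constraint $j$ with $a_j<t$ is then closed: by \eqref{plan},
exactly $w_j$ members $s$ of $S$ have $j\in v(s)$, and all of them have
$\tau(s)\le a_j<t$. So the open constraints of $e$ all lie in $v(e,t)$. Nothing
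happens at this step if $e\notin S+c$, or if $e\in S$ and $t>\tau(e)$. Three cases
remain.
\begin{itemize}
\item If $t<\tau(e)$, then the promotion of $e$ is at most $g(v(e,t))<i$, and she is
not considered.
\item If $e=c$ and $t\ge\tau(c)$, then some quota $j$ of $c$ has $a_j<\tau(c)\le t$.
It is closed, so she is not accepted.
\item If $e\in S$ and $t=\tau(e)$, let $j\in v(e)$. Every accepted $s\in P_j$ has
$\tau(s)<t\le a_j$, so $j\in v(s)$. At most $w_j$ members of $S$ have $j$ in their
class, and $e$ is one of them, so $j$ is open. Thus $e$ has promotion
$g(v(e))\ge i$ and all of her quotas are open, and she is accepted.
\end{itemize}
This completes the induction, and $c$ is never accepted.
\end{proof}

Now fix a market plan $\pi$. A \emph{cell} $\kappa=(m,v)$ consists of the candidates
who are eligible at $m$ and have class $v$ there. It has the number of seats
$x_\kappa$ that the plan of $m$ gives to $v$. There are at most $K$ cells. In
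$\Ser_\pi$ the candidates move in a fixed order. Each takes a seat at the best PMA on
her list at which she is eligible and her cell has a free seat, if there is one.
This mechanism is strategyproof, because a candidate's options do not depend on her
list. It is individually rational by Lemma~\ref{certificate}(b).

A candidate's \emph{first cell} is her cell at the best PMA on her list at which she
is eligible, if there is one. Let $y_\kappa=y_\kappa(\pi,R)$ be the number of
candidates whose first cell is $\kappa$.

\begin{lemma}\label{serial}
If $y_\kappa\ge x_\kappa$ for all cells $\kappa$, then $\Ser_\pi(R)$ has at most
$K\sum_\kappa(y_\kappa-x_\kappa)$ blocking candidates.
\end{lemma}

\begin{proof}
A cell that ends with a free seat is taken by everyone whose first cell it is. As
$y_\kappa\ge x_\kappa$, every cell therefore ends full. By
Lemma~\ref{certificate}(c), a candidate can block only with a PMA at which she is
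eligible. So every blocking candidate has a first cell and fails to get it.

Fix $\kappa$. Let $\mathcal F$ be the set of cells that are full at the first moment
at which $\kappa$ is full (the start, if $x_\kappa=0$). Whoever holds a seat in
$\mathcal F$ took it by that moment, and her first cell is either that cell or one
that was already full. So her first cell is in $\mathcal F$. A candidate who fails to
get her first cell $\kappa$ moves after that moment, and so holds no seat in
$\mathcal F$. The number of such candidates is therefore at most
$\sum_{\kappa'\in\mathcal F}(y_{\kappa'}-x_{\kappa'})\le\sum_{\kappa'}(y_{\kappa'}-x_{\kappa'})$.
Summing over $\kappa$ gives the lemma.
\end{proof}

\begin{lemma}\label{robust}
For every profile $R$ and every integer $\alpha\ge K$, there is a market plan such
that $y_\kappa\ge x_\kappa+\alpha$ whenever $x_\kappa>0$, and
$\sum_\kappa(y_\kappa-x_\kappa)\le5Mq^3\alpha$.
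\end{lemma}

\begin{proof}
\textbf{Overbooking.} Let $n_{m\theta}$ be the number of candidates of type $\theta$
at $m$. The box $\prod_{m,\theta}[0,n_{m\theta}]$ has at most $K$ coordinates. For an
integer point $z$ of the box, let each $m$ \emph{invite} its $z_{m\theta}$
highest-ranked candidates of each type $\theta$. Let $D_m(z)$ be the set of
candidates for whom $m$ is the best listed PMA that invites them. Let
$\rho_{m\theta}(z)$ be the number of candidates of type $\theta$ in
$D_m(z)\setminus\Ch_m(D_m(z))$.

If two integer points differ by at most $1$ in every coordinate, then at most $K$
candidates receive different invitations. Each $D_m$ then changes by at most $K$
candidates. By Lemma~\ref{sensitivity}, each $\rho_{m\theta}$ changes by at most
$(q+1)K\le q^2\alpha$.

Extend $\rho$ continuously to the box by multilinear interpolation on unit cubes.
Map the box to itself by replacing each $z_{m\theta}$ with
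$z_{m\theta}+3q^2\alpha-\rho_{m\theta}(z)$, truncated to $[0,n_{m\theta}]$. By
Brouwer's theorem this map has a fixed point $z^*$. If
$\rho_{m\theta}(z^*)>3q^2\alpha$, then $z^*_{m\theta}=0$, which would imply
$\rho_{m\theta}(z^*)=0$. So $\rho_{m\theta}(z^*)\le3q^2\alpha$, and equality must hold
if $z^*_{m\theta}<n_{m\theta}$. Round every coordinate of $z^*$ up to obtain $z$. As
$\rho(z^*)$ is an average of values at integer points within $1$ of $z$ in every
coordinate,
\begin{equation}\label{overbook}
\rho_{m\theta}(z)\le4q^2\alpha,\qquad\text{and}\qquad
\rho_{m\theta}(z)\ge2q^2\alpha\ \text{ if }z_{m\theta}<n_{m\theta}.
\end{equation}
From now on, invitations and the sets $D_m$ refer to this $z$.

\textbf{Setting candidates aside.} Fix $m$, and run its procedure on $D_m$ with one
change. When a candidate is about to be accepted, label her with the set $v$ of her
open constraints. If fewer than $\alpha$ candidates with label $v$ have been set
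aside so far, set her aside instead of accepting her. Let $Z_m$ be the set of
candidates set aside, and let $S_m$ be the accepted set. Then $|Z_m|\le q\alpha$ and
$S_m=\Ch_m(D_m\setminus Z_m)$, so by Lemma~\ref{sensitivity},
\begin{equation}\label{aside}
|S_m\mathbin\triangle\Ch_m(D_m)|\le q^2\alpha.
\end{equation}

Let $a_j$ be the step at which $j$ closes in this run, with $a_j=0$ if $w_j=0$, and
$a_j=\infty$ if $j$ never closes. Let $x_v$ be the number of accepted candidates with
label $v$. Then $\sum_{v\ni j}x_v$ counts the members of $P_j$ accepted while $j$ was
open, so \eqref{plan} holds and we have a plan. A constraint $j$ is open just before
step $t$ exactly when $t\le a_j$. Hence every $c\in D_m$ is considered at step
$\tau(c)$, and her open constraints at that step are $v(c)$. It follows that the
eligible members of $D_m$ are exactly those of $S_m\cup Z_m$, and that their labels
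are their classes. In particular, if $x_v>0$, then the cell $(m,v)$ contains
$x_v+\alpha$ members of $D_m$.

\textbf{Every eligible candidate is invited.} Suppose that $m$ does not invite some
candidate $c'$ of type $\theta$. By \eqref{overbook} and \eqref{aside}, at least
$2q^2\alpha-q^2\alpha-q\alpha>0$ members of $D_m$ of type $\theta$ lie outside
$S_m\cup Z_m$. Such a member is ineligible. She is also invited, and so is ranked
above $c'$. By Lemma~\ref{certificate}(a), $c'$ is ineligible.

Since this holds at every PMA, each member of $D_m$ who is eligible at $m$ has her
first cell at $m$. This gives $y_\kappa\ge x_\kappa+\alpha$ whenever $x_\kappa>0$. It
also follows that every candidate who has a first cell lies in some $D_m$. So by
\eqref{overbook} and \eqref{aside},
\[
\sum_\kappa(y_\kappa-x_\kappa)\le\sum_m\bigl(|D_m|-|S_m|\bigr)
\le M(4q^3\alpha+q^2\alpha)\le5Mq^3\alpha.\qedhere
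\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
If $\delta<1/n$, then $\Gamma/\delta>n$ and the mechanism that assigns nobody will do.
So assume that $\delta\ge1/n$. Let $\lambda=8/\delta$ and
$\alpha=\lceil4K\lambda\ln(n+1)\rceil$, so that $K\le\alpha\le33K\ln(n+1)/\delta$.
Define the margin of a market plan $\pi$ at a profile $R$ by
\begin{equation}\label{margin}
\sigma(\pi,R)=\min\Bigl\{\,\min_{\kappa:\,x_\kappa>0}(y_\kappa-x_\kappa),\ \
6Mq^3\alpha-\sum_\kappa(y_\kappa-x_\kappa)\Bigr\},
\end{equation}
where an empty minimum is $\infty$. It has three properties.
\begin{enumerate}[label=(\roman*)]
\item Changing one list changes $\sigma(\pi,R)$ by at most $1$, since it changes each
$y_\kappa$, and also their sum, by at most $1$.
\item At every $R$, some market plan has margin at least $\alpha$, by
Lemma~\ref{robust}.
\item If $\sigma(\pi,R)\ge0$, then by Lemma~\ref{serial} the number of blocking
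candidates in $\Ser_\pi(R)$ is at most
$6KMq^3\alpha\le198M^3q^5\ln(n+1)/\delta\le\Gamma/\delta$.
\end{enumerate}
The set of market plans does not depend on $R$. Each PMA has at most
$\bigl((d+1)(n+1)\bigr)^d(n+1)^q\le(n+1)^{3q}$ plans, where we use $d\ln(d+1)\le q$
and $\ln(n+1)\ge1$. So there are at most $(n+1)^{3K}$ market plans.

We now analyze Algorithm~\ref{mechanism}. Say that $\pi$ \emph{leads by $s$ at $R$}
if its score $\sigma(\pi,R)+\xi_\pi$ exceeds that of every other market plan by more
than $s$.

\textbf{Strategyproofness.} Fix the bonuses. The list of $c$ has no effect on whether
some plan leads by $2$ at $R^{-c}$, or on which plan does. So she is either
unassigned whatever she reports, or faces one fixed strategyproof mechanism
$\Ser_\pi$.

\textbf{Individual rationality.} By (i), a plan that leads by $2$ at $R^{-c}$ leads
by $0$ at $R$, and at most one plan does so. Hence all assigned candidates use the
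same $\pi$. The output is thus either empty or obtained from $\Ser_\pi(R)$ by
unassigning some candidates, and subsets of feasible sets are feasible.

\textbf{Blocking candidates.} For every real $u$ we have
$\Pr[\xi_\pi>u+4]\ge e^{-4/\lambda}\Pr[\xi_\pi>u]$. Conditioning on the other bonuses
gives
\[
\Pr[\pi\text{ leads by $4$ at }R]\ge e^{-4/\lambda}\Pr[\pi\text{ leads by $0$ at }R].
\]
Sum over $\pi$. Ties have probability zero, so some plan leads by $4$ at $R$ with
probability at least $e^{-4/\lambda}\ge1-\delta/2$. By (i), that plan $\pi$ leads by
$2$ at every $R^{-c}$, and the output is exactly $\Ser_\pi(R)$.

The probability that some bonus exceeds $\alpha$ is at most
$(n+1)^{3K}e^{-\alpha/\lambda}\le(n+1)^{-2}\le\delta/2$. If none does, then by (ii)
the leading plan has score at least $\alpha$, and hence margin at least $0$. By (iii),
with probability at least $1-\delta$ at most $\Gamma/\delta$ candidates block.

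Finally, the expected number of blocking candidates is at most
$\min\{n,\ \Gamma/\delta+\delta n\}$. For $\delta=\min\{1,\sqrt{\Gamma/n}\}$ this is
at most $2\sqrt{\Gamma n}$.
\end{proof}

\subsection{Dependence on the Number of Constraints}

\begin{proof}[Proof of Theorem~\ref{exponential}]
Let $k=2^r$. There are groups $I$ and $O$ of size $k$, with lists $m'\succ m$ and
$m\succ m'$ respectively. For $j=0,\dots,r$ there are groups $T_j$ and $T_j'$ of size
$2k$, which list only $m$. The PMA $m'$ ranks $O\succ I$ and has capacity $k$. The PMA
$m$ ranks
\[
I\succ T_0\succ T_0'\succ\dots\succ T_r\succ T_r'\succ O.
\]
It has a quota of $k$ on each of $I\cup T_0$, $I\cup T_0'$, and $T_r\cup O$. For each
$j\ge1$, it also has a quota of $k$ on each of $T_j$ and $T_j'$, and a quota of $2k$
on each of $T_{j-1}\cup T_{j-1}'\cup T_j$ and $T_{j-1}\cup T_{j-1}'\cup T_j'$.

Suppose that an individually rational matching has at most $b=k/4$ blocking
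candidates. Let $s$, $t_j$, and $t_j'$ be the numbers of members of $I$, $T_j$, and
$T_j'$ at $m$. Each of the groups $T_j,T_j'$ has at least $k$ unassigned members, so
$(*)$ applies to one of them. If the quota that $(*)$ provides involves $T_{j+1}$,
$T_{j+1}'$, or $O$, then it is filled by $T_j\cup T_j'$ alone, and so her group has
$k$ members at $m$. Combining the remaining cases with feasibility, we obtain
\[
t_0=t_0'=k-s,\qquad t_j=t_j'=\min\{k,\ 2k-2t_{j-1}\}\quad(1\le j\le r).
\]
By induction $2^j$ divides $t_j$, so $t_r\in\{0,k\}$. Also, once the sequence reaches
$0$ or $k$, it alternates between these two values.

If $t_r=0$, then every member of $O$ who is not at $m$ blocks, so $m'$ holds at most
$b$ members of $O$. Either $m'$ is full or every member of $I$ outside it blocks, and
in both cases $s\le b$. Then $t_0\ge3k/4$, $t_1\le k/2$, and $t_2=k$. Since $r$ is
even, $t_r=k$, a contradiction.

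If $t_r=k$, then no member of $O$ is at $m$. Unassigned members of $O$ block with
$m'$, so $m'$ holds at least $k-b$ members of $O$ and at most $b$ members of $I$.
Unassigned members of $I$ block with $m$, so $s\ge k-2b$. Then $t_0\le k/2$, $t_1=k$,
and $t_2=0$. Since $r$ is even, $t_r=0$, again a contradiction.
\end{proof}

\end{document}
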